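# One perceptron for bit sequences of unknown period: The maximal period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ real weights and no threshold has to continue a uniformly random periodic bit sequence without error, for every period $P\le Q$. Its weights may depend neither on $P$ nor on the bits. We prove that for $N\to\infty$, and for any fixed probability of success between 0 and 1, the largest possible $Q$ is asymptotic to $\sqrt{3N\ln N/\ln\ln N}$. The logarithms are caused by the gaps of the Farey sequence.

## 1 Introduction

A perceptron which reads $N$ consecutive bits and returns the next one is a simple model of time series prediction. With fixed weights it generates sequences of its own, whose cycles have been studied by Eisenstein et al (1995) and by Schröder and Kinzel (1998).

Schröder, Kinzel and Kanter (1996) trained such a network on $P$ random bits placed on a ring. Their simulations give a capacity $P/N\simeq1.70$, below the value 2 for independent patterns (Cover 1965, Gardner 1988). There the weights are fitted to the given ring. For $P\le N$ the task is trivial, since one weight at lag $P$ copies the sequence. But this solution uses the value of $P$.

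In this paper the period is unknown. We fix the weights before the ring is chosen, and ask up to which $Q$ they can continue a random ring of every period $P\le Q$. To our knowledge this question has not been studied. Exact linear prediction is limited to $Q\simeq1.81\sqrt N$. We show that the perceptron exceeds this by an unbounded factor, and we determine the factor, including its constant, for $N\to\infty$.

The closest earlier results concern linear prediction. A gap in the spectrum makes the prediction error decay exponentially with the length of the window (Rosenblatt 1957). Borichev et al (2019) bound this error for singular spectra, including measures on roots of unity of order $2^k$. Marsden and Hazan (2025) use Chebyshev polynomials as filters which do not depend on the system to be predicted. Our problem involves the combined effect of gaps at all rational frequencies with small denominators. In addition, a bound on the mean square error does not limit a perceptron, which needs only the correct sign.

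Section 2 defines the problem and states the results. The weights are constructed in Section 3, and Section 4 shows that no weights do better. Section 5 treats a general Boolean function, and Section 6 gives a summary.

## 2 Bit sequence

A ring of period $P$ is a sequence $S_t\in\{-1,1\}$ with $S_{t+P}=S_t$. The weights $w\in\mathbb R^N$ *store* the ring if all stabilities are positive:

$$E_t=S_t\sum_{k=1}^N w_kS_{t-k}>0\quad\text{for all }t.\tag{1}$$

Let $f_P(w)$ be the fraction of the $2^P$ rings which are stored. Fix $0<f_0<1$, and let $Q_c(N)$ be the largest $Q$ for which some $w$ has $f_P(w)\ge f_0$ for all $P\le Q$. Put

$$N_*(Q)=\frac{Q^2\ln\ln Q}{6\ln Q}.$$

**Theorem 1.** *Fix $0<\eta<1$ and let $Q\to\infty$.*

*(i) If $N\ge(1+\eta)N_*(Q)$, there are weights with $\sum_{P\le Q}(1-f_P(w))\to0$.*

*(ii) If $N\le(1-\eta)N_*(Q)$, then $\max_w\min_{P\le Q}f_P(w)\to0$.*

*Consequently, for every fixed $f_0$,*

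$$Q_c(N)=(1+o(1))\sqrt{\frac{3N\ln N}{\ln\ln N}}.\tag{2}$$

**Theorem 2.** *Fix $0<\eta<1$. If $Q$ is large and $N\ge(1+\eta)Q^2/6$, one weight vector stores every ring of every period $P\le Q$.*

We write $e(\theta)=e^{2\pi i\theta}$, $\ell=\ln Q$ and $\rho=N/Q^2$. For a function $F$ of period 1, $\int F$ is its mean, $\|F\|$ its $L^2$ norm, and $\langle F\rangle_P=P^{-1}\sum_{a\bmod P}F(a/P)$. Vectors carry the Euclidean norm. The functions $\varphi$ and $\tau$ are Euler's function and the number of divisors. Positive constants $c,C$ may depend on $f_0$, $\eta$ and the fixed parameter $\varepsilon$ of Section 3.

A ring of period $P$ sees only the folded weights $W_P(j)=\sum_{k\equiv j\ (P)}w_k$. With $p(\theta)=\sum_kw_ke(k\theta)$ we have

$$E_t=W_P(0)+\sum_{j\not\equiv0}W_P(j)S_tS_{t-j},\qquad W_P(0)=\langle p\rangle_P,\qquad\|W_P\|^2=\langle|p|^2\rangle_P.\tag{3}$$

Thus $p$ matters only at the Farey fractions $a/P$ with $P\le Q$. Exact linear prediction, $E_t=1$ for all rings, requires $p=1$ at all of them. Since $1-p$ has constant term 1, this needs $N\ge\sum_{P\le Q}\varphi(P)\sim3Q^2/\pi^2$. Theorem 2 already works with fewer weights.

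The origin of Eq. (2) can be described informally. No other Farey fraction lies closer than $1/(qQ)$ to a reduced fraction $a/q$. A polynomial may be large in this gap, and in return it becomes slightly smaller elsewhere. The gain in its logarithm is proportional to $N/(qQ)^2$, and the sum over all gaps diverges like $\ln Q$. The mean square error drops to about $Q^{-6\rho}$. A whole ring is free of errors when this falls below $1/\ln Q$, which happens near $N_*$.

## 3 Perceptron: Construction of the weights

### 3.1 A function adapted to the gaps

In the upper half plane let $h_0(z)=\pi(\sqrt{1-z^2}+iz)$, with the branch for which $h_0(z)\sim i\pi/(2z)$ at infinity. On the real line, $\operatorname{Re}h_0=\pi\sqrt{1-x^2}$ and $\operatorname{Im}h_0'=\pi$ for $|x|<1$. For $|x|>1$ we have $\operatorname{Re}h_0=0$ and $\operatorname{Im}h_0'<0$.

Fix $0<\varepsilon<1/10$ and $b=1\pm2\varepsilon$. Let $h$ be the convolution of $b^2h_0(z/b)$ with an even smooth probability density supported in $[-\varepsilon,\varepsilon]$. On the closed half plane $h$ is smooth, $\operatorname{Re}h\ge0$, and $|h'(z)|\le C/(1+|z|^2)$. On the real line:

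- $\operatorname{Re}h$ is even, vanishes for $|x|\ge b+\varepsilon$, and has integral $\pi^2b^3/2$;
- $\operatorname{Im}h'\le\pi b$, with equality for $|x|\le b-\varepsilon$.

We place one copy of $h$ on each gap. With symmetric summation over $a\in\mathbb Z$, define

$$\psi_q(z)=\frac N{qQ}\sum_{\gcd(a,q)=1}h\big(Q(qz-a)\big),\qquad\Psi_R=\sum_{q\le R}\psi_q,\qquad B_R=e^{-\Psi_R}.$$

These functions are bounded, analytic and of period 1, and $|B_R|\le1$. We have $\psi_q=\sum_{j\ge0}\hat\psi_q(j)e(jz)$ with real coefficients, which are read off from $\operatorname{Re}\psi_q$. A Ramanujan sum modulo $q$ at $j$ is bounded by $\gcd(q,j)$, so

$$\hat\psi_q(0)=\frac{\pi^2b^3}2\,\rho\,\frac{\varphi(q)}{q^2},\qquad|\hat\psi_q(j)|\le C\rho\,\frac{\gcd(q,j)}{q^2}.\tag{4}$$

Using $\sum_{q\le R}\varphi(q)/q^2=6\pi^{-2}\ln R+O(1)$, the mean of $B_R$ is $1/M_R$, where

$$\ln M_R=\int\Psi_R=3b^3\rho\,(\ln R+O(1)).\tag{5}$$

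**Lemma 1.** *Let $R\le Q$. Then $|\Psi_R'|\le CN$ on the closed half plane. For real $\theta$,*

$$\operatorname{Im}\Psi_R'(\theta)\le N(\pi b+CR^2/Q^2).$$

*If $|q\theta-a|\le(b-\varepsilon)/Q$ for some reduced $a/q$ with $q\le R$, then also*

$$\operatorname{Im}\Psi_R'(\theta)\ge N(\pi b-CR^2/Q^2).$$

*Proof.* We first show that

$$\#\{\text{reduced }a/q:\ q\le R,\ |q\theta-a|\le x\}\le1+4xR.\tag{6}$$

The points $(q,q\theta-a)$ are primitive vectors of a lattice of covolume 1, and lie in a rectangle of area $2xR$. Order them by angle. Consecutive ones span with the origin triangles of area at least $1/2$ with disjoint interiors. This proves Eq. (6).

Now $\Psi_R'(\theta)=N\sum h'(Q(q\theta-a))$. By Eq. (6), all terms except the one with the smallest $|q\theta-a|$ contribute at most $CN\sum_{n\ge1}(R/nQ)^2$. The properties of $h$ give the claims on the real line, and the maximum principle extends the first one. ∎

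### 3.2 A polynomial which is small at all Farey fractions

**Lemma 2.** *Let $b=1-2\varepsilon$, let $Q$ be large, and let $Q^2/\ell\le N\le Q^2$. There is a polynomial $A(\theta)=1+\sum_{k=1}^NA_ke(k\theta)$ with real coefficients such that*

$$\sigma:=\max_{P\le Q}\max_a|A(a/P)|\le C\exp\big(-3b^3\rho(\ell-\ln\ell)\big).$$

*Proof.* We replace a density of zeros by its local centres of mass, as in Totik (1994). Take $R=\delta\sqrt N$ with a small constant $\delta>0$, and put

$$m(t)=N-\pi^{-1}\operatorname{Im}\Psi_R'(t).$$

Then $\int m=N$, and $\varepsilon N\le m\le CN$ by Lemma 1. Let $L(x)=\ln|1-e(x)|=-\sum_{j\ge1}j^{-1}\cos2\pi jx$. Comparing Fourier series gives

$$\int L(\theta-t)m(t)\,dt=\operatorname{Re}\Psi_R(\theta)-\ln M_R.\tag{7}$$

The fractions with denominator at most $R$ are at least $1/(\delta^2N)$ apart. For each of them, subtract from $m$ the uniform probability density on the arc of length $2/(\varepsilon N)$ centred there. These arcs are disjoint if $\delta$ is small. The remainder is at least $\varepsilon N/2$ and has integer mass, so we can cut it into arcs of mass one.

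Thus $m=m_1+\dots+m_N$, where each $m_i\le CN$ is a probability density on an arc of length at most $2/(\varepsilon N)$. Let $t_i$ be its centre of mass, and set

$$A(\theta)=\prod_{i=1}^N\big(1-e(\theta-t_i)\big).$$

If $d_i$ is the distance from $\theta$ to $t_i$ on the circle, then

$$L(\theta-t_i)-\int L(\theta-t)m_i(t)\,dt\le\frac C{1+N^2d_i^2}.$$

For $d_i\ge4/(\varepsilon N)$ this is Taylor's formula, whose linear term cancels. For smaller $d_i$, the first term is at most $C-\ln N$, and the integral is at least $-C-\ln N$ because $m_i\le CN$. At most $C(1+Nx)$ of the $d_i$ are below $x$. Summing and using Eq. (7), we obtain

$$|A(\theta)|\le CM_R^{-1}e^{\operatorname{Re}\Psi_R(\theta)}.$$

Let $x$ be a fraction with reduced denominator $P\le Q$. If $P\le R$, then $A(x)=0$ by construction. Otherwise $|qx-a|\ge1/Q$ for all $q\le R$ and all $a$. Since $b+\varepsilon<1$, this gives $\operatorname{Re}\Psi_R(x)=0$. The bound on $\sigma$ now follows from Eq. (5). The fractions are symmetric under $x\mapsto-x$, so the bound survives taking real parts of the coefficients. ∎

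*Proof of Theorems 1(i) and 2.* Extra weights can be set to zero, so we take the smallest admissible $N$. Choose $\varepsilon$ with $(1+\eta)b^3>1$, and put $p=1-A$. The folded coefficients $\alpha(j)$ of $A$ modulo $P$ satisfy $\|\alpha\|\le\sigma$, and

$$E_t=1-\alpha(0)-\sum_{j\not\equiv0}\alpha(j)S_tS_{t-j}.$$

In Theorem 1(i), Lemma 2 gives $\sigma^2\le\ell^{-1-c}$. For fixed $t$ the products $S_tS_{t-j}$ are independent random signs. Hoeffding's inequality therefore bounds the probability of $E_t\le0$ by $\exp(-(1-\sigma)^2/2\sigma^2)$. This is $o(Q^{-2})$, and there are at most $Q^2$ pairs $(P,t)$.

In Theorem 2 we have $\sigma\le Q^{-1/2-c}$. Hence $\sum_j|\alpha(j)|\le\sqrt Q\,\sigma<1$, and Eq. (1) holds for every ring. ∎

## 4 Perceptron: Upper bound on the period

The folded weights are not independent, since they come from one polynomial of degree $N$ without constant term. Below $N_*$ this forces, for some period, an approximate linear relation which expresses the signal $W(0)$ through many small contributions of the other folded weights. We first show that a successful perceptron cannot obey such a relation.

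### 4.1 Folded weights which store many rings

**Lemma 3.** *Let $P$ be large, and suppose that the folded weights $W$ store at least a fraction $f_0$ of the rings of period $P$. Then*

$$0<\|W\|\le CW(0).\tag{8}$$

*Moreover, let $\xi:\mathbb Z/P\to[-1,1]$ satisfy $\xi(0)=0$, $\|\xi\|^2\le\frac12\ln P$, and $|\sum_j\xi(j)e(aj/P)|\le\ln P$ for all $a$. Then*

$$\Big|\sum_jW(j)\xi(j)\Big|\le C\|W\|.\tag{9}$$

*Proof.* The set $\mathcal A$ of stored rings is invariant under shifts. Let $\mathbb E_{\mathcal A}$ be the average over it. The functions $P^{-1}\sum_tS_tS_{t+j}$, $1\le j\le P/2$, are orthogonal on the set of all rings, with mean square at most $2/P$. Bessel's inequality gives $\sum_{j\not\equiv0}(\mathbb E_{\mathcal A}S_0S_j)^2\le4/(f_0P)$. Hence $X=\sum_jW(j)S_{-j}$ satisfies

$$\mathbb E_{\mathcal A}[S_{-j}X]=W(j)+O(\|W\|P^{-1/2})\quad\text{for all }j.$$

On $\mathcal A$ we have $|X|=S_0X$. Thus $\mu=\mathbb E_{\mathcal A}|X|$ equals $W(0)+o(\|W\|)$, and $\max_j|W(j)|\le\mu+o(\|W\|)$. The inequalities of Markov and of Berry and Esseen give

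$$f_0/2\le\Pr(|X|\le2\mu)\le C\big(\mu+\max_j|W(j)|\big)/\|W\|.$$

This proves Eq. (8).

For Eq. (9), consider the probability densities $Z_t=\prod_{j\not\equiv0}(1-\xi(j)S_tS_{t-j})$. We have $\mathbb EZ_0^2\le e^{\|\xi\|^2}\le\sqrt P$. For $t\not\equiv0$, average first over the bits other than $S_0,S_t$, and use $1+x\le e^x$. This gives

$$\mathbb EZ_0Z_t\le\cosh x_t,\qquad x_t=\sum_s\xi(s)\xi(s+t)-\xi(t)-\xi(-t).$$

Here $|x_t|\le\frac12\ln P+2$, and $\sum_tx_t^2\le C\ln^3P$ by Parseval's identity. Since $\cosh x-1\le x^2e^{|x|}$, the variance of $P^{-1}\sum_tZ_t$ tends to zero. Shift invariance now implies $\mathbb E[Z_01_{\mathcal A}]\ge f_0/2$.

Under the density $Z_0$, the signs $S_0S_{-j}$ are independent with means $-\xi(j)$. So $E_0$ has mean $W(0)-\sum_jW(j)\xi(j)$ and variance at most $\|W\|^2$. It is positive with probability at least $f_0/2$. Chebyshev's inequality, applied for $\xi$ and for $-\xi$, gives Eq. (9). ∎

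### 4.2 Averages over the period

From now on let $N=\lfloor(1-\eta)N_*\rfloor$, which covers smaller $N$ as well. Take $b=1+2\varepsilon$ and $\gamma>0$ with $(1-\eta)b^3<1-2\gamma$. Put

$$K=(\ln\ell)^2,\qquad R=Q/K,\qquad\Psi=\Psi_R,\quad B=B_R,\quad M=M_R.$$

By Eq. (5), for large $Q$,

$$\rho=\ell^{-1+o(1)},\qquad M\le\ell^{1/2-\gamma}.\tag{10}$$

Periods are now denoted by $q$. We write $\operatorname{Av}=Q^{-1}\sum_{R\le q\le Q}$. *Almost all* means all $q\in[R,Q]$ except $O(Q\ell^{-c})$ of them, for some $c>0$.

For $\Lambda\ge2$, let $\langle F\rangle_q^\Lambda$ be $\langle F\rangle_q$ with the terms $\gcd(a,q)>\Lambda$ omitted. Let $s_q(\Lambda)$ be the fraction of omitted terms. Since $s_q(\Lambda)\le\sum_{d\mid q,\,d>\Lambda}1/d$, we have $\operatorname{Av}s_q(\Lambda)\le2/\Lambda$.

The next estimate is in the spirit of the circle method of Jutila (1992), which also allows arbitrary weights on the denominators.

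**Lemma 4.** *Let $F$ be smooth and of period 1, and let $T\ge1$. Put $\|F\|_T^2=\|F\|^2+T^{-2}\|F'\|^2$ and $D_q=|\langle F\rangle_q^\Lambda-\int F|$. Then*

$$\operatorname{Av}D_q\le C\|F\|_T\big(\Lambda^{-1}+KTQ^{-2}\ln^2\Lambda\big)^{1/2},\tag{11}$$

$$\operatorname{Av}D_q^2\le C\|F\|_T^2\big(\Lambda^{-1/2}+KTQ^{-2}\Lambda\ln\Lambda\big).\tag{12}$$

*Proof.* The kernel $J(x)=\frac T2\sum_{n\in\mathbb Z}e^{-T|x+n|}$ has Fourier coefficients $(1+4\pi^2k^2/T^2)^{-1}$. Therefore $|\int F\,d\nu|^2\le\|F\|_T^2\iint J(x-y)\,d\nu\,d\nu$ for every real signed measure $\nu$.

Let $\mu_q$ be the measure which defines $\langle\cdot\rangle^\Lambda_q$. Take $\nu=\operatorname{Av}c_q(\mu_q-dx)$ with $c_q\ge0$, and put $c_q=0$ outside $[R,Q]$. For $n=\operatorname{lcm}(q,q')$, the pairs $x\ne y$ contribute to $\iint J\,d\mu_q\,d\mu_{q'}$ at most

$$\frac1n\sum_{j\ne0}\frac T2e^{-T|j|/n}\le1.$$

Also $\int J=1$, $J(0)\le2T$, and $\mu_q$ has mass $1-s_q$. Grouping the points $x=y$ by their reduced denominator $d$, we find

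$$\iint J\,d\nu\,d\nu\le2(\operatorname{Av}c_q)(\operatorname{Av}c_qs_q)+\frac{2T}{Q^2}\sum_dd\Big(\sum_{m\le\Lambda}\frac{c_{dm}}{dm}\Big)^2.$$

By the Cauchy–Schwarz inequality with weights $1/m$, the last term is at most

$$CKTQ^{-2}\ln\Lambda\;\operatorname{Av}\big(c_q^2\tau_\Lambda(q)\big),$$

where $\tau_\Lambda(q)$ counts the divisors of $q$ up to $\Lambda$. Complex coefficients $c_q$ are split into four nonnegative parts.

Duality over $|c_q|\le1$, with $\operatorname{Av}\tau_\Lambda\le1+\ln\Lambda$, gives Eq. (11). Duality over $\operatorname{Av}|c_q|^2\le1$, with $\tau_\Lambda\le\Lambda$ and $\operatorname{Av}s_q^2\le2/\Lambda$, gives Eq. (12). ∎

Suppose now that Theorem 1(ii) is false. Then for some $f_0>0$ and arbitrarily large $Q$ there are weights with $f_q(w)\ge f_0$ for all $q\le Q$. Put $u=pB$ and $v=p|B|$ on the real line, and scale $w$ so that $\|u\|=\|v\|=1$.

### 4.3 The folded weights are not small

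The polynomial $p$ might be concentrated in the gaps, or on the fractions of a few periods. We exclude this by proving

$$\|W_q\|\ge cK^{-3/2}\quad\text{for almost all }q.\tag{13}$$

*Step 1: the gaps.* Let $p^*(\theta)=\sum_kw_ke((N-k)\theta)$. Both $u$ and $u^*=p^*B$ have only nonnegative frequencies, and $|u^*|=|u|$ on the real line. Hence

$$0\le\operatorname{Im}\int\big(\bar uu'+\overline{u^*}u^{*\prime}\big)=2\int|u|^2(\pi N-\operatorname{Im}\Psi').$$

A related positivity argument for sampling is due to Berndtsson and Ortega-Cerdà (1995). Let $\mathfrak m$ be the set of $\theta$ with $|q\theta-a|>(1+\varepsilon)/Q$ for all $q\le R$ and all $a$. By Lemma 1, the last bracket is at most $-\varepsilon\pi N$ outside $\mathfrak m$, and at most $CN$ everywhere. Thus

$$\int_{\mathfrak m}|u|^2\ge c.\tag{14}$$

We also need derivatives. Let $|z|\le1/N$. Lemma 1 shows that $|p(\theta+z)B(\theta)|$ is at most $C|u(\theta+z)|$ if $\operatorname{Im}z\ge0$, and at most $C|u^*(\theta+\bar z)|$ otherwise. Its $L^2$ norm in $\theta$ is therefore bounded. Cauchy's formula gives $\|p'B\|\le CN$, and so

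$$\|u'\|+\|v'\|\le CN.\tag{15}$$

*Step 2: sampling.* Let $\lambda(q)=\sum_{r\mid q}\ln r/(r-1)$, summed over primes $r$. For a large constant $C_0$, let $\mathcal Q$ be the set of $q\in[R,Q]$ with $\lambda(q)\le C_0$. We claim that every $\theta\in\mathfrak m$ lies within $\Delta=K^3/Q^2$ of a fraction with denominator in $\mathcal Q$.

Dirichlet's theorem gives a reduced $a_0/q_0$ with $q_0\le R$ and

$$(1+\varepsilon)/Q<\beta:=|q_0\theta-a_0|\le1/R.$$

By reflection we may assume $\theta>a_0/q_0$. The solutions of $aq_0-a_0q=1$ have their denominators in one reduced residue class modulo $q_0$. Put $n=\lfloor\varepsilon K/2\rfloor$, and take the $n$ solutions with $1/\beta\le q<1/\beta+nq_0$. They have $R\le q\le Q$, and

$$0\le\theta-\frac aq=\frac{\beta(q-1/\beta)}{qq_0}\le n\beta^2\le\Delta.$$

A prime $r$ divides at most $n/r+1$ of these denominators. Their product is at most $Q^n$, and $\lambda(x)\le C+C\ln\ln x$ for integers $x\ge3$. So the sum of their values $\lambda(q)$ is at most $Cn+C\ln(n\ell)\le C'n$. This proves the claim.

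If $x$ is the fraction so obtained, then $|u(\theta)|^2\le2|u(x)|^2+2\Delta\int_{\theta-\Delta}^{\theta+\Delta}|u'|^2$. Integrate over $\mathfrak m$, and use Eqs. (3), (14), (15) and $|u|\le|p|$:

$$c\le4\Delta\sum_{q\in\mathcal Q}q\|W_q\|^2+C\Delta^2N^2.$$

Since $\Delta N\to0$,

$$\operatorname{Av}\big(1_{\mathcal Q}(q)\|W_q\|^2\big)\ge cK^{-3}.\tag{16}$$

*Step 3: comparison of different periods.* Let $\Lambda=\ell^{1/2}$ and $q\in\mathcal Q$. The mean of $\ln\gcd(a,q)$ over $a$ is at most $\lambda(q)$. Hence $s_q(\Lambda)=o(1)$.

Consider a residue $a$ with $\gcd(a,q)\le\Lambda$. A fraction $a_0/q_0$ contributes to $\operatorname{Re}\Psi(a/q)$ only if $|q_0a/q-a_0|<2/Q$. By Eq. (6) there is at most one such fraction, and its contribution is at most $CN/(q_0Q)$. This is $o(1)$ if $q_0>Q\ell^{-3/4}$.

If $q_0\le Q\ell^{-3/4}$, the integer $q_0a-a_0q$ has modulus less than 2. It is not zero, because the reduced denominator of $a/q$ is at least $R/\Lambda>q_0$. Hence $q_0a\equiv\pm1\pmod q$. This is possible for at most $2Q\ell^{-3/4}=o(q)$ residues $a$.

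Thus all but $o(q)$ residues are retained and have $|B(a/q)|=1-o(1)$. The Cauchy–Schwarz inequality gives, uniformly in $q\in\mathcal Q$,

$$\langle v\rangle_q^\Lambda=W_q(0)+o(\|W_q\|).$$

By Eq. (8), $\|W_q\|\le C|\langle v\rangle_q^\Lambda|$ on $\mathcal Q$. On the other hand, Eq. (12) with $T=N$ gives

$$\operatorname{Av}\Big|\langle v\rangle_q^\Lambda-\int v\Big|^2\le C\ell^{-1/4}.$$

Comparison with Eq. (16) shows that $|\int v|\ge cK^{-3/2}$. Consequently $|\langle v\rangle_q^\Lambda|\ge\frac12|\int v|$ for almost all $q$. Since $\|W_q\|\ge|\langle v\rangle_q^\Lambda|$ for every $q$, Eq. (13) follows.

### 4.4 A linear relation

Let $R_1=Q\ell^{-48}$, $B_1=B_{R_1}$ and $M_1=M_{R_1}$. Define

$$G=M_1B_1=1+\sum_{k\ge1}G_ke(k\theta).$$

The $G_k$ are real, and $|G|\le M$. We show that, uniformly for almost all $q$,

$$\langle pG\rangle_q=o(\|W_q\|).\tag{17}$$

Since $p$ has no constant term, $\int u=0$. Eq. (11) with $\Lambda=\ell$ and $T=N$ therefore gives

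$$\operatorname{Av}|\langle u\rangle_q^\ell|\le\ell^{-1/2+o(1)}.\tag{18}$$

Next let $F=B-B_1$. The quotient $B/B_1$ is bounded by 1 and has mean $M_1/M$. Hence, by Eq. (5),

$$\|F\|^2\le2-2M_1/M\le C\rho\ln\ell.$$

Also $|F'|\le CN$. In $\operatorname{Av}\langle|F|^2\rangle_q^\ell$ only reduced fractions $x$ with denominator $d\in[R/\ell,Q]$ occur, each with weight at most $(1+\ln\ell)/(dQ)$. The arcs $[x,x+1/(dQ))$ are disjoint. Comparing $F(x)$ with the values on its arc, as in Gallagher (1967), we obtain

$$\operatorname{Av}\langle|F|^2\rangle_q^\ell\le C\ln\ell\,\Big(\|F\|^2+\frac{N^2}{Q^3}\sum_{d\ge R/\ell}\frac1{d^2}\Big)\le\ell^{-1+o(1)}.\tag{19}$$

Finally,

$$|\langle pB_1\rangle_q|\le|\langle u\rangle_q^\ell|+\|W_q\|\big(s_q(\ell)+\langle|F|^2\rangle_q^\ell\big)^{1/2}.$$

By Eqs. (13), (18), (19) and Markov's inequality, this is at most $\ell^{-1/2+\gamma/2}\|W_q\|$ for almost all $q$. Multiplying by $M_1\le\ell^{1/2-\gamma}$ gives Eq. (17).

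### 4.5 The coefficients of the relation are small

Put $g_q(j)=\sum_{k\ge1,\ k\equiv-j\ (q)}G_k$, so that

$$\langle pG\rangle_q=W_q(0)+\sum_{j\bmod q}W_q(j)g_q(j).\tag{20}$$

We show that

$$\max_j|g_q(j)|=o(1)\quad\text{for at least }cQ/\ln\ell\text{ periods }q\in[Q/2,Q].\tag{21}$$

*Step 1: single coefficients.* Fix $k\ge1$, and put $y=1/k$ and $\delta_q(\theta)=\psi_q(\theta+iy)-\psi_q(\theta+2iy)$. The $k$th Fourier coefficient of $G(\theta+iy)-G(\theta+2iy)$ is $(e^{-2\pi}-e^{-4\pi})G_k$. Since $\operatorname{Re}\Psi_{R_1}\ge0$, it follows that

$$|G_k|\le CM\int\min\Big(1,\Big|\sum_{q\le R_1}\delta_q\Big|\Big).$$

The bound on $h'$ gives

$$|\delta_q(\theta)|\le\frac{C\rho}{q^2}\sum_{a\in\mathbb Z}\frac y{(\theta-a/q)^2+y^2}.$$

Hence $\int\min(1,|\delta_q|)\le C\sqrt y$ and $\int|\delta_q|\le C\rho/q$. By the first estimate, the terms $q\le\sqrt k\,\ell^{-3}$ contribute $O(\ell^{-3})$. By the second, the terms $\sqrt k\,\ell^{-3}<q\le q_1:=\sqrt k\,\ell^3$ contribute $O(\rho\ln\ell)$.

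Terms with $q>q_1$ occur only if $k\le Q^2$. Their sum has mean zero. By Eq. (4), its $j$th Fourier coefficient has modulus at most

$$Ce^{-2\pi j/k}\sum_{q>q_1}\frac{\gcd(q,j)}{q^2}\le Ce^{-2\pi j/k}\,\frac{\tau(j)}{q_1}.$$

Since $\sum_{j\le x}\tau(j)^2\le Cx\ln^3(2x)$, this sum has $L^2$ norm $O(\ell^{-3/2})$.

Altogether $|G_k|\le M\ell^{-1+o(1)}\le\ell^{-1/2}$ for all $k\ge1$. As $\sum G_k^2\le M^2$, we obtain

$$\sum_{k\ge1}G_k^4\le\ell^{-2\gamma}.\tag{22}$$

*Step 2: residue classes.* We use the pair counting of the larger sieve (Gallagher 1971). Let $\mathcal P$ be the set of primes in $[\ell^4,2\ell^4]$, so that $|\mathcal P|\asymp\ell^4/\ln\ell$. For $r\in\mathcal P$ and a residue $i$ modulo $r$, put

$$G^{r,i}(\theta)=\sum_{k\ge1,\ k\equiv i\ (r)}G_ke(k\theta).$$

This is an average of translates of $G-1$ multiplied by phases. Hence $|G^{r,i}|\le M+1$.

For $k\ne k'$, at most $\ln k+\ln k'$ primes of $\mathcal P$ divide $k-k'$. Moreover $\ln k\le2\ell+k^2/Q^4$, and $\sum k^2G_k^2\le\|G'\|^2\le CM^2N^2$. Therefore

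$$\sum_{r\in\mathcal P}\sum_i\|G^{r,i}\|^4\le|\mathcal P|\sum_{k\ge1}G_k^4+CM^4\ell=o(|\mathcal P|).$$

So at least half of the primes $r\in\mathcal P$ satisfy $\max_i\|G^{r,i}\|=o(1)$, uniformly. Call them good. Their reciprocals have a sum of order $1/\ln\ell$. By inclusion and exclusion, at least $cQ/\ln\ell$ integers $q\in[Q/2,Q]$ have a good prime factor.

*Step 3: folding.* We have $\int|\psi_q'|\le CN/Q$. Together with Lemma 1 this gives

$$\|\Psi_{R_1}'\|^2\le CN^2R_1/Q\le CQ^4\ell^{-48}.$$

Thus $F=|G^{r,i}|^2$ satisfies $|F|\le\ell$ and $\|F'\|\le C\ell\cdot Q^2\ell^{-24}$. Apply Eq. (11) with $\Lambda=\ell^{24}$ and $T=Q^2/\Lambda$, and restore the omitted terms using $\operatorname{Av}s_q\le2/\Lambda$. We find

$$\operatorname{Av}\Big|\langle F\rangle_q-\int F\Big|\le\ell^{-11+o(1)}.$$

There are at most $4\ell^8$ pairs $(r,i)$. Hence almost all $q$ satisfy $\langle|G^{r,i}|^2\rangle_q\le\|G^{r,i}\|^2+1/\ell$ for all pairs simultaneously.

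Take such a $q$ with a good prime factor $r$. Because $r\mid q$, the number $g_q(j)$ is a folded coefficient of $G^{r,i}$ with $i\equiv-j\pmod r$. Parseval's identity gives

$$g_q(j)^2\le\langle|G^{r,i}|^2\rangle_q=o(1).$$

This proves Eq. (21).

### 4.6 Proof of Theorem 1(ii)

Since $Q/\ln\ell$ is much larger than $Q\ell^{-c}$, some $q\in[Q/2,Q]$ satisfies both Eqs. (17) and (21). The Fourier transform of $g_q$ consists of values of $G-1$. It is therefore bounded by $M+1$, and so is $\|g_q\|$.

Choose $\Omega\to\infty$ so slowly that $\Omega\le\ell^{\gamma/2}$ and $\Omega\max_j|g_q(j)|\le1$. Put $\xi(0)=0$, and $\xi(j)=\Omega g_q(j)$ otherwise. By Eq. (10), $\|\xi\|^2\le C\ell^{1-\gamma}$, and the Fourier transform of $\xi$ is $O(\ell^{1/2})$. Hence Eq. (9) applies. Together with $g_q(0)=o(1)$ it gives

$$\sum_jW_q(j)g_q(j)=o(\|W_q\|).$$

Eqs. (17) and (20) now imply $W_q(0)=o(\|W_q\|)$, which contradicts Eq. (8). This proves (ii). Solving $N=N_*(Q)$ for $Q$ gives Eq. (2). ∎

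## 5 General Boolean function

For comparison, replace the perceptron by an arbitrary function of the $N$ input bits, again fixed in advance. Let $Q_c^{\rm B}$ be the corresponding maximal period. We show that, for large $N$,

$$\Big\lfloor N-\log_2\frac N{1-f_0}\Big\rfloor\le Q_c^{\rm B}\le N+\log_2\frac1{f_0}.\tag{23}$$

A stored ring is determined by $N$ consecutive bits. Hence $f_P\le2^{N-P}$, which gives the upper bound.

For the lower bound, let the function find the smallest period $d\le N$ of its window and copy the bit at lag $d$. On a ring of period $P\le N$ we have $d\le P$, and an error requires $d<P$. For a given $d<P$, the window then satisfies $S_i=S_{i+d}$ for $N-d$ consecutive values of $i$.

We use the argument behind the theorem of Fine and Wilf (1965). The edges $\{i,i+d\}$ on $\mathbb Z/P$ form $g=\gcd(d,P)$ cycles. If $N-d\ge P-g$, each cycle misses at most one of the equations. The ring then has period $g$, and the prediction is correct. Otherwise each cycle misses at least one equation. The equations are then independent, and hold with probability $2^{d-N}$. Summing over $d$ and over the $P$ positions gives $1-f_P\le P\,2^{P-N}$, which proves Eq. (23).

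## 6 Summary

We have considered one perceptron which has to continue random bit sequences of every period up to $Q$. For $N\to\infty$ the maximal period is asymptotic to $\sqrt{3N\ln N/\ln\ln N}$, independently of the required probability of success. Exact linear prediction stops at $\pi\sqrt{N/3}$, whereas a general Boolean function reaches $N-O(\ln N)$.

The gain over exact linear prediction comes from the gaps of the Farey sequence. The optimal value is attained by an approximate linear predictor whose output is rounded to a bit. The weights are real numbers, and no restriction on their precision has been imposed.

If every ring has to be stored, the maximal period lies between $(1-o(1))\sqrt{6N}$ and the value in Eq. (2). We have not determined its order of growth in this case.

## References

Berndtsson B and Ortega-Cerdà J 1995 *J. Reine Angew. Math.* **464** 109

Borichev A, Kononova A and Sodin M 2019 Notes on the Szegő minimum problem. II. Singular measures, arXiv:1902.00872

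Cover T M 1965 *IEEE Trans. Electron. Comput.* **EC-14** 326

Eisenstein E, Kanter I, Kessler D A and Kinzel W 1995 *Phys. Rev. Lett.* **74** 6

Fine N J and Wilf H S 1965 *Proc. Amer. Math. Soc.* **16** 109

Gallagher P X 1967 *Mathematika* **14** 14

Gallagher P X 1971 *Acta Arith.* **18** 77

Gardner E 1988 *J. Phys. A: Math. Gen.* **21** 257

Jutila M 1992 Transformations of exponential sums, in *Proceedings of the Amalfi Conference on Analytic Number Theory* (Salerno: Università di Salerno) p 263

Marsden A and Hazan E 2025 Universal sequence preconditioning, arXiv:2502.06545

Rosenblatt M 1957 *J. Math. Mech.* **6** 801

Schröder M and Kinzel W 1998 Limit cycles of a perceptron, arXiv:cond-mat/9710010

Schröder M, Kinzel W and Kanter I 1996 Training a perceptron by a bit sequence: Storage capacity, arXiv:cond-mat/9607040

Totik V 1994 *Weighted Approximation with Varying Weight* (Lecture Notes in Mathematics 1569) (Berlin: Springer)
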